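# $k$th price auctions and asymmetric bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the equilibrium found by Nawar and Sen (2018) for $k$th price auctions can be destroyed by an arbitrarily small asymmetry. Let $n\ge k\ge3$ and let the $n$ bidders have independent private values with linear densities on $[0,1]$. If the slopes are distinct, there is no equilibrium in increasing strategies. The same is true if one bidder has a linear density with slope in $(-2,2)$ and all others have the triangle distribution. Both facts follow from a theorem on stochastically ordered distributions with a common support and a mild growth condition. It excludes every equilibrium, pure or mixed, in which zero bids and three-way ties have probability zero. Two constructions show that asymmetry alone does not rule out an increasing equilibrium, and that the restriction on ties cannot be removed from the general theorem.

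**Keywords:** $k$th price auction; asymmetric bidders; non-existence of equilibrium; stochastic dominance; linear density

> "C'est la dissymétrie qui crée le phénomène."
> —Pierre Curie (1894)

## 1 Introduction

A $k$th price auction awards the object to the highest bidder and charges the $k$th highest bid. This paper asks whether the equilibrium theory of these auctions extends to bidders who are not exactly alike. For every $k\ge3$ and every number of bidders $n\ge k$, we show that increasing equilibria can disappear under the slightest asymmetry, even when all densities are linear.

The known existence results for these auctions under private information concern identically distributed values (e.g., Kagel and Levin, 1993; Monderer and Tennenholtz, 2000). Nawar and Sen (2018) expressed the candidate bid function for linear densities through Catalan numbers, and proved that it is an equilibrium for the triangle distribution. Mihelich and Shu (2020) obtained a formula for general smooth distributions and verified it for further families.

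Other auction formats suggest that symmetry should be only a convenience. Truthful bidding is an equilibrium of every second price auction. Asymmetric first price auctions have equilibria under standard conditions (Lebrun, 1999), as does a wide class of private value auctions (Jackson and Swinkels, 2005). Fibich, Gavious and Sela (2004) compared auctions by expanding around the symmetric case, and Lebrun (2009) proved the required differentiability for first price auctions. Jackson (2005) showed that existence can be fragile, but his example needs a common value component.

Values here are private and independent. We show that, if the densities are linear, there is no increasing equilibrium for almost every choice of slopes (Corollary 1). We also show that every symmetric profile with a positive continuous density has open sets of such examples arbitrarily close to it (Corollary 2). Both results follow from Theorem 1 (Section 3.3), which allows mixed strategies and unbounded bids and assumes no continuity of strategies.

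An example indicates the difficulty. Take $n=k=3$, with two triangle bidders and one uniform bidder. The bids $9x/5$ for the former and $3x/2$ for the latter satisfy the first order conditions until the uniform bidder runs out of values. The other two have then reached the value $5/6$. Beyond this point, whichever of them wins pays $3/4$ on average, so each wants to outbid the other without limit. The work lies in showing that no other profile escapes the problem. We first prove that a stronger bidder must place stochastically higher bids. We then show that this ordering is incompatible with the incentives of the highest values.

Section 2 sets out the framework. Section 3 contains the non-existence theorem and two constructions that mark its limits. The Appendix has the remaining proofs.

## 2 The basic framework

There are $n$ risk neutral bidders, where $n\ge k\ge3$. Their private values $X_i$ are independent. Each distribution function $F_i$ is continuous and strictly increasing on $[0,1]$, with $F_i(0)=0$ and $F_i(1)=1$. A common support $[0,\omega]$ reduces to this case by rescaling. We write $F_i\le F_j$ for the pointwise inequality, and $F_i<F_j$ if it is strict on $(0,1)$. In either case $i$ is the stronger bidder.

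We say that $F$ satisfies the *growth condition* if $F(x)/x^A$ is non-increasing on $(0,1]$ for some $A\ge1$. For a distribution with density $f$, this means that $xf(x)/F(x)$ is bounded. It holds for every positive continuous density, and for every linear density with $A=2$.

Bids lie in $[0,\infty)$ and ties are broken uniformly at random. Strategies may be mixed. A profile is an *equilibrium* if, for each $i$, the bid $B_i$ is almost surely a best response for the value $X_i$. We call an equilibrium *regular* if

- no bidder bids zero with positive probability, and
- no bid is an atom of the bid distributions of three or more bidders.

For a positive value, a zero bid is weakly dominated by bidding the value, so the first requirement excludes only dominated play. An *increasing equilibrium* is one in which every bidder uses a strictly increasing bid function on $(0,1)$. Every increasing equilibrium is regular.

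Fix a regular equilibrium. It is convenient to measure bids on a scale without gaps or atoms. Let $K_i$ be the distribution function of $B_i$, let $K=\frac1n\sum_iK_i$, and let $b$ be the quantile function of $K$. Take independent uniform variables $\tau_i$ on $[0,1]$ and define the *rank* of bidder $i$ by
$$T_i=(1-\tau_i)K(B_i-)+\tau_iK(B_i).$$
Awarding the object to the highest rank implements the auction. Let $G_i$ be the distribution function of $T_i$ and $S_i$ its support.

When this transform is applied to a variable with distribution $K$, the result is uniform on $[0,1]$, and applying $b$ recovers the variable almost surely (Rüschendorf, 2009). Taking the bid of a randomly chosen bidder, we get
$$\sum_iG_i(t)=nt,\qquad B_i=b(T_i)\ \text{a.s.},\qquad K_i(y)=G_i(K(y)).\tag{1}$$
In particular each $G_i$ is Lipschitz. It is affine on each interval $I_y=[K(y-),K(y)]$.

Let $P_i$ be the $(k-1)$th highest bid among the rivals of $i$. Define
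$$W_i(t)=\prod_{l\ne i}G_l(t),\qquad u_i(v,t)=E\big[(v-P_i)\mathbf 1\{T_l\le t\text{ for all }l\ne i\}\big],\qquad v_i(t)=F_i^{-1}(G_i(t)).$$
Thus $W_i(t)$ is the probability of winning at rank $t$, and $u_i(v,t)$ is the payoff there for value $v$. The payoff is affine in $v$ with slope $W_i(t)$. It is continuous in $t$, with $-\infty$ allowed at $t=1$.

**Proposition 1** *At a regular equilibrium the following hold for every bidder $i$.*

(i) *$K_i(y)>0$ for all $y>0$, and $G_i(t)>0$ for all $t>0$.*

(ii) *If $t\in S_i$ and $t<1$, then $u_i(v_i(t),t)\ge u_i(v_i(t),s)$ for all $s\in[0,1]$.*

**Proof** See the Appendix. ∎

We need two expressions for payoffs, and their derivation uses only part (i). Fix $i\ne j$. Let $Z_1\ge\dots\ge Z_{n-2}$ be the bids of the other bidders, and put $Z_{n-1}=0$. Let $E_t$ be the event that all these bidders have rank at most $t$. For $0<t\le1$ define
$$H_{ij}(t)=\Pr(E_t)=\prod_{l\ne i,j}G_l(t),\qquad \pi_{ij}(t)=\pi_{ji}(t)=E(Z_{k-2}\mid E_t).$$
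So $\pi_{ij}(t)$ is the expected price when $i$ narrowly beats $j$ at rank $t$.

Let $h$ be the probability of at least $k-2$ successes in $n-2$ independent trials, as a function of the success probabilities. It is a symmetric polynomial with positive partial derivatives on the open unit cube. We have
$$\pi_{ij}(t)=\int_0^\infty h\big((p_l(y,t))_{l\ne i,j}\big)\,dy,\qquad p_l(y,t)=\Big(1-\frac{K_l(y)}{G_l(t)}\Big)^+.\tag{2}$$
Hence $\pi_{ij}$ is non-decreasing, and $\pi_{ij}(1)$, which may be infinite, is its limit at $1$. Since $Z_{k-2}\le b(t)$ on $E_t$, the function $\pi_{ij}$ is also locally Lipschitz on $(0,1)$.

Conditioning on the identity and rank of the highest rival gives the first expression. For $0<s<t\le1$,
$$u_i(v,t)-u_i(v,s)=\sum_{j\ne i}\int_s^t(v-\pi_{ij})H_{ij}\,dG_j.\tag{3}$$

For the second, note that $P_i$ is the median of $B_j$, $Z_{k-2}$ and $Z_{k-1}$. Thus $P_i=Z_{k-2}-\int_{Z_{k-1}}^{Z_{k-2}}\mathbf 1\{B_j\le y\}\,dy$. On $E_t$, the inequality $B_j<Z_{k-2}$ implies $T_j\le t$. So for $0<t<1$,
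$$u_i(v,t)=G_j(t)H_{ij}(t)\big(v-\pi_{ij}(t)\big)+E\Big[\mathbf 1_{E_t}\int_{Z_{k-1}}^{Z_{k-2}}K_j(y)\,dy\Big].\tag{4}$$

## 3 Equilibrium with asymmetric bidders

Lemmas 1–3 refer to a fixed regular equilibrium.

### 3.1 Comparison of bid distributions

For first price auctions it is known that a stronger bidder places stochastically higher bids (Lebrun, 1999; Maskin and Riley, 2000). Here the price at the margin depends on the whole distribution of lower bids, and we use a different argument. It borrows the barrier method of maximum principles for differential equations.

**Lemma 1** *If $F_i\le F_j$ and $F_j$ satisfies the growth condition, then $G_i\le G_j$.*

**Proof** Write $H=H_{ij}$ and $\pi=\pi_{ij}$, and fix $0<\alpha<1/A$. If the claim fails, then $G_i^\alpha-G_j^\alpha$ has a maximum $\gamma>0$ at some $t_0\in(0,1)$. Put $p=G_i(t_0)$ and $q=G_j(t_0)$, so that $0<q<p$. Let
$$\theta=(q/p)^\alpha,\qquad \lambda=\theta p/q,\qquad \varepsilon=(1-\theta)p.$$
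The function $z\mapsto(z^\alpha+\gamma)^{1/\alpha}$ is concave, and its tangent at $q$ is $\lambda z+\varepsilon$. Therefore
$$D:=\lambda G_j+\varepsilon-G_i\ge0,\qquad D(t_0)=0.$$

We have $F_j(v_i(t_0))\ge p>q=F_j(v_j(t_0))$. The growth condition gives $v_j(t_0)/v_i(t_0)\le(q/p)^{1/A}<\theta$. So we can fix $v\ne\pi(t_0)$ with $v_j(t_0)<v<\theta v_i(t_0)$. Define
$$u_0(t)=E[(v-Z_{k-1})\mathbf 1_{E_t}],\qquad \Phi(t)=\lambda u_i(v,t)+\varepsilon u_0(t)-u_j(v,t).$$
Applying (4) to both $i$ and $j$, and using (1),
$$\Phi(t)=D(t)H(t)\big(v-\pi(t)\big)+E\Big[\mathbf 1_{E_t}\int_{Z_{k-1}}^{Z_{k-2}}D(K(y))\,dy\Big].\tag{5}$$
The last term is non-decreasing in $t$.

We now find $s\in S_i$ and $t\in S_j$, with $0<s<t<1$ and $s\le t_0\le t$, such that
$$v_j(t)<v<\theta v_i(s),\qquad D(s)\big(v-\pi(s)\big)\le0\le D(t)\big(v-\pi(t)\big).\tag{6}$$
Let $[t_-,t_+]\subset(0,1)$ be the interval on which $(G_i,G_j)=(p,q)$. Since $D\ge0$, we have $G_i<p$ to the left of $t_-$ and $G_j>q$ to the right of $t_+$. Thus $t_-$ is a limit from the left of points of $S_i$, and $t_+$ is a limit from the right of points of $S_j$. By continuity, the following choices satisfy (6).

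- If $t_-<t_+$, take $s=t_-$ and $t=t_+$.
- If $t_-=t_+$ and $v>\pi(t_0)$, take $s=t_0$ and $t\in S_j$ slightly larger.
- If $t_-=t_+$ and $v<\pi(t_0)$, take $t=t_0$ and $s\in S_i$ slightly smaller.

Let $\Delta$ denote the increment from $s$ to $t$. By (5) and (6), $\Delta\Phi\ge0$.

On the other hand, Proposition 1(ii), applied to $i$ at $s$ and to $j$ at $t$, gives
$$\Delta u_i(v,\cdot)\le-(v_i(s)-v)\Delta W_i,\qquad \Delta u_j(v,\cdot)\ge(v-v_j(t))\Delta W_j.$$
Since $W_i=G_jH$ and $G_j(s)\le q\le G_j(t)$, we also have $\Delta u_0\le v\Delta H\le v\Delta W_i/q$. Using $\lambda+\varepsilon/q=\lambda/\theta$, we obtain
$$\Delta\Phi\le-\lambda\big(v_i(s)-v/\theta\big)\Delta W_i-\big(v-v_j(t)\big)\Delta W_j.$$
All the $G_l$ are positive at $s$, and by (1) at least one of them increases between $s$ and $t$. Hence $\Delta W_i+\Delta W_j>0$. By (6), $\Delta\Phi<0$, a contradiction. ∎

**Lemma 2** *Under the hypotheses of Lemma 1, suppose $G_i(t)=1$, and let $l$ be a third bidder. Then $\pi_{li}(t)\le\pi_{lj}(t)$. The inequality is strict if $F_i<F_j$ and $\pi_{li}(t)<\infty$.*

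**Proof** By Lemma 1, $G_j(t)=1$ and $p_j(y,t)=1-K_j(y)\le1-K_i(y)=p_i(y,t)$. In (2), passing from $\pi_{li}$ to $\pi_{lj}$ replaces the argument $p_j$ by $p_i$. This gives the weak inequality.

Now let $F_i<F_j$. For small $y>0$, all arguments of $h$ lie in $(0,1)$. By right continuity, it suffices to show that $K_i(y)<K_j(y)$ for arbitrarily small $y>0$.

Suppose instead that $K_i=K_j$ near zero. Then $G_i=G_j$ near zero, and $u_i=u_j$ there by (4). For a small $z>0$, let $s$ be the largest rank with $G_i(s)=z$. Then $s\in S_i$, and $v_j(s)<v_i(s)$ because $F_i<F_j$. Choose $s'\in S_j$ slightly above $s$, so that $v_j(s')<v_i(s)$ and $W_i(s')>W_i(s)$. By Proposition 1(ii), the value $v_j(s')$ weakly prefers $s'$ to $s$. The larger value $v_i(s)$ then strictly prefers $s'$, which contradicts Proposition 1(ii) for $i$. ∎

### 3.2 The highest bids

Let $e_i=\max S_i$. Since $G_i$ is continuous, $e_i$ is a limit from the left of points of $S_i$.

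**Lemma 3** *Suppose $F_1\le F_2\le F_j$ for all $j\ge3$, and $F_2,\dots,F_n$ satisfy the growth condition. Then $e_1=e_2=1$ and $\pi_{12}(1)=1$. Moreover, $e_j<1$ whenever $F_2<F_j$.*

**Proof** Lemma 1 gives $G_1\le G_2\le G_j$ for $j\ge3$. By (1), $1=e_1\ge e_2\ge e_j$. Lemma 2 gives
$$\pi_{12}(1)\le\pi_{1j}(1)\le\pi_{lj}(1)\qquad\text{for distinct } j,l\ge2.\tag{7}$$

Suppose $e:=e_2<1$. Only $G_1$ increases on $[e,1]$. So $e\in S_1$, $v_1(e)<1$, and each $\pi_{1j}$ is constant on $[e,1]$. Bidder 2 with value $1$ does not gain by moving above $e$, so (3) gives $\pi_{12}(1)\ge1$. By (7), $\pi_{1j}(e)\ge1>v_1(e)$ for every $j\ge2$. As $G_2(s)<G_2(e)$ for $s<e$, (3) shows that bidder 1 with value $v_1(e)$ gains by moving slightly below $e$. This contradiction proves $e_2=1$.

Let $J=\{j\ge2:e_j=1\}$. Take $j\in J$ and $0<s<1$. Then $W_j(s)<1$, so there is $t\in S_j\cap(s,1)$ with $W_j(t)>W_j(s)$. By Proposition 1(ii) and (3), $\min_{l\ne j}\pi_{lj}(s)\le v_j(t)\le1$. Letting $s\to1$ and using (7),
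$$\pi_{1j}(1)\le1\qquad\text{for } j\in J.\tag{8}$$

Suppose $\pi_{12}(1)=1-d$ with $d>0$. Take $s\in S_1$ below and close to $1$, so that only the rivals in $J$ contribute to (3) on $[s,1]$. By (8) and $G_j\ge G_2$,
$$
\begin{aligned}
u_1(v_1(s),1)-u_1(v_1(s),s)&\ge d\,H_{12}(s)\big(1-G_2(s)\big)-\big(1-v_1(s)\big)\sum_{j\in J}\big(1-G_j(s)\big)\\
&\ge\big(1-G_2(s)\big)\big[d\,H_{12}(s)-n\big(1-v_1(s)\big)\big].
\end{aligned}
$$
This is positive for $s$ close to $1$, contrary to Proposition 1(ii). Hence $\pi_{12}(1)=1$.

Finally, if $F_2<F_j$, then Lemma 2 gives $\pi_{1j}(1)>1$. By (8), $j\notin J$. ∎

### 3.3 Non-existence for ordered distributions

**Theorem 1** *Let $n\ge k\ge3$, and let $F_2,\dots,F_n$ satisfy the growth condition. The $k$th price auction has no regular equilibrium, and in particular no increasing equilibrium, in either of the following cases.*

(i) *$F_1\le F_2<F_j$ for all $j\ge3$.*

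(ii) *For some $m$ with $2\le m<n$, we have $F_1=\dots=F_m<F_{m+1}$ and $F_{m+1}<F_j$ for all $j>m+1$, and*
$$\liminf_{x\uparrow1}\frac{1-F_{m+1}(x)}{1-x}>0.\tag{9}$$

**Proof** Suppose there is a regular equilibrium. Lemma 3 applies in both cases.

(i) Choose $s<1$ above $e_3,\dots,e_n$. On $[s,1]$ only $G_1$ and $G_2$ increase, and $\pi_{12}$ is constantly equal to $\pi_{12}(1)=1$. Since $e_1=e_2=1$, there is $t\in S_1\cap(s,1)$ with $G_2(t)>G_2(s)$, and $v_1(t)<1$. By (3),
$$u_1(v_1(t),t)-u_1(v_1(t),s)=\big(v_1(t)-1\big)\big(G_2(t)-G_2(s)\big)<0.$$
This contradicts Proposition 1(ii).

(ii) By Lemma 1, $G_1=\dots=G_m=:G$, so the first $m$ bidders are interchangeable in $\pi_{ij}$ and $H_{ij}$. Put $c=m+1$ and $e=e_c$. By Lemmas 1 and 3, $e_j\le e<1$ for every $j>m$. Let $C=\{j>m:e_j=e\}$. We derive two incompatible estimates for the rate at which $G_c$ approaches $1$.

By (1), $G$ is strictly increasing on $[e,1]$. So $e\in S_1$ and $w:=v_1(e)<1$. Neither bidder 1 with value $w$ nor a bidder of $C$ with value $1$ gains by moving slightly above $e$. By (3),
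$$w\le\pi_{12}(e),\qquad 1\le\pi_{1j}(e)\quad(j\in C).\tag{10}$$

Let $s=e-\delta$ with $\delta>0$ small. Bidder 1 with value $w$ does not gain by moving down to $s$. Therefore
$$\sum_{j\in C}\int_s^e(\pi_{1j}-w)H_{1j}\,dG_j\le(m-1)\int_s^e(w-\pi_{12})H_{12}\,dG.$$
By (10), the right side is at most $(m-1)(\pi_{12}(e)-\pi_{12}(s))(G(e)-G(s))$. This is $O(\delta^2)$ by the Lipschitz properties. The integrands on the left are bounded below by a positive constant, again by (10). Together with (1), this yields
$$1-G_j(s)=O(\delta^2)\quad(j\in C),\qquad G(e)-G(s)=\frac nm\delta+O(\delta^2).\tag{11}$$

A bidder $j\in C$ with value $1$ does not gain by moving down to $s$ either. By (3) and (11),
$$0\le m\int_s^e(1-\pi_{1j})H_{1j}\,dG+O(\delta^2).$$
Dividing by $\delta$ and letting $\delta\to0$ gives $\pi_{1j}(e)\le1$. Thus $\pi_{1j}(e)=1$ for every $j\in C$. But Lemma 2 gives $\pi_{1c}(e)<\pi_{1j}(e)$ for $j>c$. Hence $C=\{c\}$.

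Next we bound $\pi_{1c}$ near $e$. Choose $0<y_1<y_2$ with $K_l(y_2)<G_l(e)/2$ for all $l$. For $y\in[y_1,y_2]$ and $t$ near $e$, all the $p_l(y,t)$ lie in a compact subset of $(0,1)$. The partial derivatives of $h$ are bounded away from zero there. For such $y$ and for $t\le e$ near $e$,
$$p_2(y,e)-p_2(y,t)\ge K_2(y_1)\big(G(e)-G(t)\big).$$
Every $p_l$ is non-decreasing in $t$. So (2) gives a constant $\kappa>0$ with
$$1-\pi_{1c}(t)\ge\kappa\big(G(e)-G(t)\big)\qquad\text{for }t\le e\text{ near }e.\tag{12}$$

Now let $s=e-\delta$ tend to $e$ through points of $S_c$. Bidder $c$ with value $v_c(s)$ does not gain by moving up to $e$. Since $C=\{c\}$, (3) and (12) give
$$\big(1-v_c(s)\big)\int_s^eH_{1c}\,dG\ge\int_s^e(1-\pi_{1c})H_{1c}\,dG\ge\frac\kappa2H_{1c}(s)\big(G(e)-G(s)\big)^2.$$
By the second estimate in (11), $1-v_c(s)$ is at least a positive constant times $\delta$. By (9), so is $1-G_c(s)=1-F_c(v_c(s))$. This contradicts the first estimate in (11). ∎

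A linear density on $[0,1]$ has the form $1+a(x-\frac12)$ with $-2\le a\le2$. The slope $a=0$ gives the uniform distribution and $a=2$ gives the triangle distribution.

**Corollary 1** *Let $n\ge k\ge3$, and let the densities be linear with slopes $a_1\ge\dots\ge a_n$. There is no regular equilibrium if $a_2>a_3$, or if $a_1=\dots=a_{n-1}>a_n>-2$.*

**Proof** We have $F_j(x)-F_i(x)=(a_i-a_j)x(1-x)/2$. Apply Theorem 1(i) in the first case, and Theorem 1(ii) with $m=n-1$ in the second. ∎

**Remark 1** When all slopes equal $2$, Theorem 1 of Nawar and Sen (2018) gives an increasing equilibrium for all $n\ge k\ge3$. By Corollary 1, no increasing equilibrium is left once a single slope is lowered slightly, however large $n$ is.

**Corollary 2** *Let $n\ge k\ge3$, and give profiles of continuous densities on $[0,1]$ the uniform norm. If $f$ is a positive continuous density, then every neighborhood of $(f,\dots,f)$ contains a non-empty open set of profiles with no regular equilibrium.*

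**Proof** Take $f_i(x)=f(x)+a_i(x-\frac12)$ with small $a_1>\dots>a_n$. Then $F_j(x)-F_i(x)=(a_i-a_j)x(1-x)/2$. Replacing a density by another within distance $\delta$ changes its distribution function by at most $\delta\min\{x,1-x\}\le2\delta x(1-x)$. So all nearby profiles have positive densities and satisfy case (i) of Theorem 1. ∎

### 3.4 Two limits of the theorem

Case (i) of Theorem 1 requires the second strongest bidder to be strictly stronger than the third. This cannot be replaced by the requirement that the distributions are ordered and not all equal.

**Proposition 2** *Let $k=3$ and $n\ge3$. If bidder 1 has the triangle distribution and all other bidders have the uniform distribution, then there is an increasing equilibrium, with bids not required to be bounded.*

**Proof** See the Appendix. ∎

So a third price auction among uniform bidders keeps an increasing equilibrium when one of them is given the triangle distribution. By Corollary 1, it has none when exactly two are.

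The restriction on ties is also needed.

**Proposition 3** *For $n=k=3$, there are distributions satisfying the hypotheses of Theorem 1(i) that admit an equilibrium in non-decreasing pure strategies in which nobody bids below her value.*

**Proof** See the Appendix. ∎

**Remark 2** By Theorem 1, every equilibrium without zero bids of the auction in Proposition 3 has a three-way tie with positive probability, although values are independent and atomless. The densities in that example are not linear. We do not determine whether the auctions of Corollary 1 have equilibria with three-way ties or zero bids.

## Appendix

**Proof of Proposition 1** (i) Let $\ell$ be the largest of the lower endpoints of the bid supports, and suppose $\ell>0$. If some bidder has $K_i(\ell)=0$, call her $i$. Otherwise let $i$ be a bidder whose lower endpoint is $\ell$. In both cases, almost every bid of $i$ is at least $\ell$ and wins with positive probability.

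Since there are no atoms at zero, there is $\delta\in(0,1)$ such that each rival $l$ satisfies either $B_l\ge\delta$ almost surely or $\Pr(\delta\le B_l<\ell)\ge\delta$. Condition on the rank of $i$ and on her winning. The rivals' bids remain independent, and each is at least $\delta$ with probability at least $\delta$. So the expected price is at least $\delta^n$. Values of $i$ below $\delta^n$ then have negative payoffs, whereas a zero bid yields zero.

Hence $\ell=0$, which is the claim about $K_i$. The claim about $G_i$ follows from (1), because $K(y)\to0$ as $y\downarrow0$.

(ii) Let $U_i(v)$ be the supremum of the payoff of value $v$ over all bids. It is convex and continuous. A bid $y$ yields the average of $u_i(v,\cdot)$ over $I_y$, or its value there if $I_y$ is a point. For $y>0$, approaching $y$ from either side through non-atoms of $K$ shows that $u_i(v,\cdot)\le U_i(v)$ at both ends of $I_y$.

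Suppose $y$ is an atom for exactly two bidders, $i$ and $j$. On $I_y$ the functions $\pi_{ij}$ and $H_{ij}>0$ are constant. By (3), $u_i(v,\cdot)$ is affine there, with slope a positive multiple of $v-\pi_{ij}$. So $y$ can be optimal only for the single value $v=\pi_{ij}$. This is impossible, because $X_i$ has no atoms.

By regularity, each atom of $K$ therefore belongs to one bidder. On the corresponding interval, $u_i(v,\cdot)$ is affine for every $i$, and constant if the atom belongs to $i$. It follows that $u_i(v,t)\le U_i(v)$ for all $v$ and $t$, with equality almost surely at $(X_i,T_i)$.

Thus $u_i(\cdot,T_i)$ is almost surely a supporting line of $U_i$. Let $U_i'$ be the right derivative. Since $U_i$ has at most countably many kinks, $W_i(T_i)=U_i'(X_i)$ almost surely. Also, $v_i(T_i)$ has distribution $F_i$. So $W_i(T_i)$ and $U_i'(v_i(T_i))$ are non-decreasing functions of $T_i$ with the same distribution, and hence are equal almost surely. The supporting line therefore touches $U_i$ at $v_i(T_i)$. By continuity, $u_i(v_i(t),t)=U_i(v_i(t))$ for every $t\in S_i$ with $t<1$. ∎

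**Proof of Proposition 2** Put $\nu=n-2$ and
$$\chi(\eta)=\frac{\frac12\eta(2\eta+\nu-1)+(\eta+\nu)(\eta+\nu-1)}{(\eta+\nu)^2}.$$
Then $\chi(2)=1+1/n^2$ and $\chi'(\eta)=(\nu+1)(3\eta+\nu)/[2(\eta+\nu)^3]>0$. With dots denoting derivatives in a parameter $r$, consider on $\{0<\xi<1,\ \eta>0\}$ the system
$$\dot\xi=\xi\Big(\frac\eta2-1\Big),\qquad(1-\xi)\dot\eta=(\eta+\nu)^2\big(\xi\chi(\eta)-1\big).\tag{13}$$

It has a rest point $(\xi_*,2)$, where $\xi_*=1/\chi(2)$. The Jacobian there has a zero upper left entry and positive off-diagonal entries. So the rest point is a saddle whose unstable eigenvector has positive coordinates. By the unstable manifold theorem, there is a solution that tends to the rest point as $r\to-\infty$ and enters the region $\xi>\xi_*$, $\eta>2$. Both coordinates strictly increase in this region, so the solution stays in it.

From any fixed time onward, $\log\xi$ grows at least linearly. The solution therefore has a finite maximal time, which we shift to $r=0$. We claim that $\xi\to1$ as $r\uparrow0$. Otherwise (13) would bound $d\eta/d\xi$ by a constant times $\eta$ near the end of the trajectory. Then $\eta$ would stay bounded and the solution could be continued.

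For $r<0$ define
$$w=e^r,\qquad p=\xi w,\qquad \beta=p\Big(1+\frac{\eta}{2\nu}\Big),\qquad q=w+\frac\eta\nu(w-p).$$
Both $w$ and $p$ increase strictly from $0$ to $1$, and $\beta$ increases strictly from $0$. The first equation of (13) gives $\dot p=\eta p/2$. The second can then be written as
$$(w-p)\dot\eta=(2\eta+\nu-1)\dot p-(\eta+\nu-1)(\eta+\nu)(w-p)-(\eta+\nu)w.$$
Consequently
$$\dot p=\nu(\beta-p),\qquad\dot q=(\eta+\nu-1)(\beta-q).\tag{14}$$

Let bidder 1 with value $p(r)$, and every other bidder with value $w(r)$, bid $\beta(r)$. Their bid distribution functions at $\beta(r)$ are $p^2$ and $w$, whose logarithmic derivatives are $\eta$ and $1$. Integrating (14) from $-\infty$ gives
$$p=\frac1{w^\nu}\int_{-\infty}^r\beta\,d(w^\nu),\qquad q=\frac1{p^2w^{\nu-1}}\int_{-\infty}^r\beta\,d(p^2w^{\nu-1}).$$
Since $k=3$, these say that at the bid $\beta(r)$ we have $\pi_{1j}=p$ and $\pi_{jl}=q$ for distinct $j,l\ge2$.

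Formula (3) does not rely on optimality of the profile. It shows that the payoff of bidder 1 with value $v$ has an $r$-derivative with the sign of $v-p$. For each other bidder, the sign is that of
$$\eta(v-p)+\nu(v-q)=(\eta+\nu)(v-w).$$
So the prescribed bids are optimal within the range of $\beta$. Any bid outside that range yields a limit of the payoffs within it. ∎

**Proof of Proposition 3** We construct the example on $[0,\omega]$ with $\omega$ slightly above $1$, and then rescale. For $0\le p\le1$ and small $\varepsilon>0$, put
$$g(p)=1-\sqrt{1-p^{11}}-2p^{11},\qquad Y=p+\varepsilon g,\qquad R=pY-2\int_0^pY,\qquad w=p+\frac R{(pY)'},$$
with $w$ extended to the endpoints by continuity. Since $-\frac32p^{11}\le g\le-p^{11}$, we have $Y\le p$ and $R\le-\frac34\varepsilon p^{12}$. For small $\varepsilon$, $Y$ increases strictly from $0$ to $1-\varepsilon$, and so $w\le p$. Also $w(0)=0$, and $w(1)=1$ because $Y'\to\infty$ at $1$. Differentiating,
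$$w'=\frac{2pY'}{(pY)'}-\frac{R\,(pY)''}{((pY)')^2}.$$
There is $p_0<1$, independent of $\varepsilon$, with $g',g''\ge0$ on $[p_0,1)$. On this interval $w'\ge1$. On $[0,p_0]$, $w'\to1$ uniformly as $\varepsilon\to0$. Fix $\varepsilon$ so small that $w'\ge\frac12$ throughout.

Put $d=\varepsilon/20$ and define $B$ by
$$R(1)+d+\tfrac23\varepsilon(B-1)=0.\tag{15}$$
Then $B>2$, since $\frac1{20}+\frac23<\frac34$. For small $\rho>0$, let $\rho_2=2\rho$, $\rho_3=\rho$, $L=(B-1)\rho$ and $\omega=1+\frac59L$. Let $v_*$ be the root of
$$\tfrac32\rho(v-1)+\tfrac23\rho^2(v-B)=0.\tag{16}$$
Then $v_*=1+\frac49L+O(\rho^2)$, which lies in $(1,\omega)$.

The table gives the values and bids. Masses are to be divided by their totals, which are $1+d$ for bidder 1 and $1+\rho_j$ for bidder $j=2,3$.

| Bidder | Value | Mass | Bid |
|---|---|---|---|
| $1$ | $p\in[0,1)$ | $dY(p)$ | $2p$ |
| $1$ | in $[1,v_*)$ | $d$, spread uniformly | $2$ |
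| $1$ | in $[v_*,\omega]$ | $\varepsilon$, spread uniformly | $B$ |
| $j=2,3$ | $w(p)\in[0,1)$ | $dp$ | $2p$ |
| $j=2,3$ | in $[1,\omega]$ | $\rho_j$, spread uniformly | $B$ |

For small $\rho$, no bid is below the value. We have $F_2<F_3$ because $\rho_2>\rho_3$. On $[0,1]$,
$$F_1(x)\le\frac x{1+d}\le\frac{w^{-1}(x)}{1+\rho_2}=F_2(x).$$
On $[1,\omega]$,
$$1-F_1(x)\ge\frac\varepsilon{1+d}\cdot\frac{\omega-x}{\omega-1}\ge1-F_2(x).$$
For $j=2,3$, the function $F_j$ is Lipschitz and $F_j(x)/x$ is bounded away from zero, so the growth condition holds. It remains to check incentives, for which we may use the unnormalized masses.

Consider bidder 1 with value $v$. Her payoff from a bid $2p\le2$ has $p$-derivative $2p(v-p)$, and it is constant for bids in $[2,B)$. Moving from there to $B$ adds the left side of (16). Moving from $B$ to a higher bid adds $\frac32\rho(v-1)+\frac43\rho^2(v-B)$, whose root is $1+\frac89L+O(\rho^2)>\omega$. So her prescribed bids are optimal.

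Consider bidder $j$ with value $v$, where $\{j,l\}=\{2,3\}$. Her payoff from a bid $2p<2$ has $p$-derivative $(v-p)(pY)'-R=(pY)'(v-w(p))$. Moving from just below $2$ into $(2,B)$ adds $d(v-1)$, and bidding exactly $2$ adds half of this. Moving on to $B$ adds
$$\Gamma(v)=\tfrac12\varepsilon(v-1)+\tfrac12\rho_l\big[(v-1)(Y(1)+d)-R(1)-d\big]+\tfrac13\varepsilon\rho_l(v-B).$$
This is increasing in $v$, and $\Gamma(1)=0$ by (15). Moving from $B$ to a higher bid adds $\Gamma(v)+\frac13\varepsilon\rho_l(v-B)$, whose root is $1+\frac23(B-1)\rho_l+O(\rho^2)>\omega$. Hence $2p$ is optimal for $v=w(p)<1$, and $B$ is optimal for $1\le v\le\omega$. ∎

## References

Fibich, G., Gavious, A. and Sela, A. (2004). Revenue equivalence in asymmetric auctions. *Journal of Economic Theory* 115, 309–321.

Jackson, M. O. (2005). Non-existence of equilibrium in Vickrey, second-price, and English auctions. Working paper, California Institute of Technology.

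Jackson, M. O. and Swinkels, J. M. (2005). Existence of equilibrium in single and double private value auctions. *Econometrica* 73, 93–139.

Kagel, J. H. and Levin, D. (1993). Independent private value auctions: bidder behaviour in first-, second- and third-price auctions with varying numbers of bidders. *Economic Journal* 103, 868–879.

Lebrun, B. (1999). First price auctions in the asymmetric N bidder case. *International Economic Review* 40, 125–142.

Lebrun, B. (2009). Auctions with almost homogeneous bidders. *Journal of Economic Theory* 144, 1341–1351.

Maskin, E. and Riley, J. (2000). Asymmetric auctions. *Review of Economic Studies* 67, 413–438.

Mihelich, M. and Shu, Y. (2020). Analytical solution of $k$th price auction. arXiv:1911.04865.

Monderer, D. and Tennenholtz, M. (2000). $k$-price auctions. *Games and Economic Behavior* 31, 220–244.

Nawar, A.-H. and Sen, D. (2018). $k$th price auctions and Catalan numbers. *Economics Letters* 172, 69–73.

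Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139, 3921–3927.
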